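# Accelerating Federated ADMM Using a Vanishing Third Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the three-operator alternating direction method of multipliers (TOP-ADMM), the edge server of a federated learning system takes a gradient step on its own loss while the users run ordinary ADMM. When the server's step size is driven to zero, its loss disappears from the problem being solved. We ask what such a vanishing term can still contribute, and show that it accelerates ADMM. Let the server's loss be smooth and $\mu$-strongly convex, and let its step size in round $k$ be $c/k$. For general convex user losses and regularizers, the worst-case Karush-Kuhn-Tucker (KKT) residual of the last iterate is $\Theta(k^{-\min\{1,(2+c\mu)/4\}})$. Thus every $c>0$ improves on the rate $k^{-1/2}$ of ADMM, and the rate $1/k$ is attained if and only if $c\mu\ge2$. The model converges to the user-optimal model with the smallest server loss. Halpern-type accelerations anchor the whole primal-dual state, whereas here no multiplier update is changed. The proof rests on an equipartition inequality between primal and dual displacements. It needs convex functions, and the acceleration fails for general monotone operators.

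## I. Introduction

In federated learning (FL), users train a common model by exchanging parameters with an edge server, while their data remain on their devices [1]. Since communication is expensive, methods are compared by the number of rounds they need. Consensus ADMM [2] suits this architecture: each user solves a local problem and updates a multiplier, and the server aggregates the results.

Kant *et al.* [3] observed that the server often has a dataset of its own. Their FedTOP-ADMM method, built on TOP-ADMM [4], uses it through one extra term. During aggregation, the server subtracts $\tau\nabla h(z)$, where $h$ is its loss and $z$ is the current model. They report a saving in communication rounds over federated ADMM.

### A. Motivation for a Vanishing Step Size on the Edge Server

The parameter $\tau$ is both a step size and a weight. With $M$ user losses $f_m$, a regularizer $g$ and a penalty $\rho$, a fixed point of TOP-ADMM minimizes $\sum_m f_m+g+\rho M\tau h$. The experiments in [3] let $\tau$ decay to zero, so the limiting objective is that of plain ADMM. This raises a question.

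*Can a term that vanishes, and that only the server applies, reduce the number of rounds needed to solve the users' problem?*

There is reason for doubt. The state of ADMM consists of the model and $M$ multipliers, and the server's term acts only on the model. Slow motion of the multipliers might be invisible to it.

### B. Contributions

For the schedule $\tau_k=c/k$, we answer the question completely up to constant factors.

- We prove that the worst-case KKT residual of the last iterate has exact order $k^{-\min\{1,(2+c\mu)/4\}}$. The user losses need not be smooth or strongly convex. The constants do not depend on the dimension or on the number of users.
- We prove that the model converges to the minimizer of the server's loss over the solutions of the users' problem. No growth condition is needed, and the set of multipliers may be unbounded.
- We show that no schedule accelerates the method if the users' subdifferentials are replaced by general monotone operators. The result therefore cannot follow from nonexpansiveness alone.
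- We obtain the same upper bound for the Chambolle-Pock method with an anchor on the primal variable only.

## II. State of the Art

### A. Related Works on Federated Learning

FedADMM [5] combines consensus ADMM with inexact local steps and partial participation. FedTOP-ADMM [3] adds a regularizer and a server loss. The convergence statements in [3] either take $\tau$ constant or assume that the residuals vanish, and they give no rate. We do not use them.

### B. Related Works on Operator/Proximal Splitting

The last-iterate residual of ADMM is $O(k^{-1/2})$ [6], [7]. Chen *et al.* [8] give matching lower bounds for both the last and the averaged iterate.

The rate $O(1/k)$ can be obtained by Halpern's anchoring [9], which pulls the iterate toward a fixed point with weight of order $1/k$ [10]–[12]. Sabach and Shtern [10] allow the pull to be a gradient step on a strongly convex function. Anchored ADMM and primal-dual methods are developed in [13], [14]. Suh, Park and Ryu [15] study the anchor weight $c/k$ and find that the rate $1/k$ sets in at $c=1$. All these results anchor the entire fixed-point variable, which for ADMM includes every multiplier.

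One-sided regularization also has a history. Nesterov's smoothing [16] and its homotopy versions [17] combine it with momentum to bound objective and feasibility errors. Abe *et al.* [18] perturb one player of a bilinear game over polytopes and obtain linear rates that depend on the instance. Selecting a solution by a slowly vanishing term is classical [19], and [20] does so with splitting operators. To our knowledge, neither acceleration of the KKT residual by a primal anchor alone nor its exact exponent has been established.

Our proofs borrow three ideas. We compare consecutive ADMM steps as in [6]. We add a correction to an energy to transfer damping between variables, as in hypocoercivity [21] and in the study of vanishing damping [22]. For the lower bound we use two nearly parallel lines, the standard slow example for ADMM [7], [8].

### C. Notation and Paper Organization

All spaces are real and finite-dimensional. We write $\operatorname{prox}_F(s)=\arg\min_x\{F(x)+\frac12\|x-s\|^2\}$, and $\Delta s_k=s_k-s_{k-1}$ for any sequence. A function is $L$-smooth if its gradient is $L$-Lipschitz.

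Section III recalls TOP-ADMM, and Section IV states the results. Section V gives the worst-case examples, and Section VI concludes. The remaining proofs are in the appendices.

## III. Introduction to TOP-ADMM with a Vanishing Step Size

### A. The Users' Consensus Problem

The users' problem is

$$
\underset{\{x_m\},\,z\in\mathbb R^n}{\text{minimize}}\ \sum_{m=1}^M f_m(x_m)+g(z)\quad\text{subject to}\quad x_m=z,\quad m=1,\dots,M. \tag{1}
$$

**Assumption 1.** The functions $f_m$ and $g$ are closed, proper and convex, and there is a KKT point $(z^\star,\{y_m^\star\})$:

$$
-y_m^\star\in\partial f_m(z^\star)\ \ \forall m,\qquad \sum_m y_m^\star\in\partial g(z^\star). \tag{2}
$$

**Assumption 2.** The server's loss $h$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

The ridge-regularized logistic loss of [3] satisfies Assumption 2.

### B. Consensus TOP-ADMM

Fix $\rho>0$, an integer $k_0\ge0$ and an arbitrary starting point $(z^{k_0},\{y_m^{k_0}\})$. For $k>k_0$, TOP-ADMM computes

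$$
\begin{aligned}
x_m^k&=\arg\min_x\ f_m(x)+\frac\rho2\Big\|x-z^{k-1}+\frac{y_m^{k-1}}{\rho}\Big\|^2,\\
z^k&=\arg\min_z\ g(z)+\frac\rho2\sum_{m=1}^M\Big\|x_m^k-z-\tau_k\nabla h(z^{k-1})+\frac{y_m^{k-1}}{\rho}\Big\|^2,\\
y_m^k&=y_m^{k-1}+\rho(x_m^k-z^k).
\end{aligned} \tag{3}
$$

Classical consensus ADMM is the case $\tau_k=0$. We take

$$
\tau_k=c/k,\qquad c>0,\qquad \alpha:=c\mu. \tag{4}
$$

The offset $k_0$ allows the first steps to be small, but our results do not require this.

The optimality conditions of (3) provide the subgradients

$$
\begin{aligned}
u_m^k&:=-y_m^k-\rho(z^k-z^{k-1})\in\partial f_m(x_m^k),\\
v^k&:=\sum_m y_m^k-\rho M\tau_k\nabla h(z^{k-1})\in\partial g(z^k).
\end{aligned} \tag{5}
$$

We measure progress by the KKT residual $R_k$ of (1), defined by

$$
R_k^2:=\frac1M\sum_m\|x_m^k-z^k\|^2+\Big\|\frac{1}{\rho M}\Big(\sum_m u_m^k+v^k\Big)\Big\|^2. \tag{6}
$$

This residual refers to the users' problem, so any bias caused by $h$ counts as error. The initial error $D$ is defined by

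$$
D^2:=\|z^{k_0}-z^\star\|^2+\frac{1}{M\rho^2}\sum_m\|y_m^{k_0}-y_m^\star\|^2+c^2\|\nabla h(z^\star)\|^2. \tag{7}
$$

## IV. Acceleration Using the Third Operator

### A. Exact Rate and Limit

Define

$$
\kappa:=\min\Big\{1,\ \frac12+\frac{c\mu}{4}\Big\}. \tag{8}
$$

**Theorem 1 (Exact last-iterate rate).** *Consider (3) with the schedule (4).*

*(a) There is a constant $C$, depending only on $c\mu$, $cL$ and $k_0$, such that under Assumptions 1 and 2,*

$$
R_k\le C\,D\,k^{-\kappa}\qquad\text{for all }k>k_0. \tag{9}
$$

*(b) There are $C'>0$ and $N_0$, depending only on $c\mu$ and $k_0$, with the following property. For all $M$, $\rho$ and $N\ge N_0$, some instance with $n=2$, $h=\frac\mu2\|\cdot\|^2$ and $D=1$ has $R_N\ge C'N^{-\kappa}$.*

*Proof:* See Appendix B for (a) and Section V-A for (b). ∎

**Theorem 2 (Global convergence).** *Under Assumptions 1 and 2, the iterates of (3)–(4) are bounded, and the error in the objective of (1) is $O(k^{-\kappa})$. Moreover, $z^k$ and every $x_m^k$ converge to*

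$$
z^\dagger:=\arg\min\Big\{h(z):\ z\text{ minimizes }\sum_m f_m+g\Big\}.
$$

*Proof:* See Appendix C. ∎

**Remark 1.** For $c\mu\ge2$, accuracy $\epsilon$ is reached in $O(1/\epsilon)$ rounds, compared with $\Theta(1/\epsilon^2)$ for ADMM in the worst case. The server's data need not resemble the users' data. The mismatch enters (9) only through $\|\nabla h(z^\star)\|$.

**Remark 2.** A server without data can take $h=\frac12\|\cdot\|^2$ and $c=2$. Weight decay of size $2/k$ in the aggregation step thus gives the rate $O(1/k)$, with the users' updates unchanged.

The following heuristic explains the exponent; it is not used in the proofs. For a smooth convex-concave function $\mathcal L$, consider the flow $\dot z=-\nabla_z\mathcal L-(\alpha/t)z$, $\dot y=\nabla_y\mathcal L$. It satisfies

$$
\frac{d}{dt}\mathcal L=\|\dot y\|^2-\|\dot z\|^2-\frac\alpha t\langle z,\dot z\rangle .
$$

If $\mathcal L$ stays bounded, the primal and dual variables share the motion equally on average. Damping only $z$ therefore acts like damping both at half strength. An oscillation of frequency $\theta$ has amplitude about $(\theta k)^{-\alpha/2}$ after $k\ge1/\theta$ steps, and residual about $\theta(\theta k)^{-\alpha/2}$. ADMM itself removes frequencies above $k^{-1/2}$. Maximizing over $1/k\le\theta\le k^{-1/2}$ gives $k^{-\kappa}$.

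A nonsmooth problem has no such decomposition into frequencies. We replace it by an inequality for each time lag, namely (25) below.

### B. Comparison Among ADMM, Halpern-Accelerated ADMM, and TOP-ADMM

**Table I.** Worst-case KKT residual of the last iterate.

| Method | Anchored variables | Residual |
|---|---|---|
| ADMM [6]–[8] | none | $\Theta(k^{-1/2})$ |
| Halpern-accelerated ADMM [8], [13] | primal variables and all multipliers | $\Theta(k^{-1})$ |
| TOP-ADMM, $0<c\mu<2$ | server's model | $\Theta(k^{-(2+c\mu)/4})$ |
| TOP-ADMM, $c\mu\ge2$ | server's model | $\Theta(k^{-1})$ |

TOP-ADMM attains the order of full anchoring while acting on a single vector in $\mathbb R^n$, whatever the number of users. Full anchoring has small explicit constants, which we do not claim to match.

### C. Connections with Primal-Dual Methods

The analysis is not restricted to consensus constraints. Consider minimizing $\psi(Az)+g(z)$, where $\psi$ and $g$ are closed, proper and convex, and assume that a primal-dual solution exists. Let $\gamma,\sigma>0$ satisfy $\gamma\sigma\|A\|^2\le1$. Adding the server's term to the Chambolle-Pock method [23] gives

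$$
\begin{aligned}
p^k&=\operatorname{prox}_{\sigma\psi^*}\big(p^{k-1}+\sigma A(2z^{k-1}-z^{k-2})\big),\\
z^k&=\operatorname{prox}_{\gamma g}\big(z^{k-1}-\gamma A^{\mathsf T}p^k-\tfrac ck\nabla h(z^{k-1})\big),
\end{aligned} \tag{10}
$$

where $\psi^*$ is the convex conjugate and $z^{k_0-1}=z^{k_0}$.

**Corollary 1.** *Under Assumption 2, the iterates of (10) satisfy*

$$
\operatorname{dist}\big(0,\partial g(z^k)+A^{\mathsf T}p^k\big)+\operatorname{dist}\big(0,\partial\psi^*(p^k)-Az^k\big)=O(k^{-\kappa}),
$$

*and $z^k$ converges to the primal solution with the smallest value of $h$.*

*Proof:* See Appendix D. ∎

## V. Worst-Case Examples

### A. Convex Losses: Proof of Theorem 1(b)

Constants in this subsection depend only on $\alpha$ and $k_0$, and $N$ is large. For $0<\theta\le N^{-1/2}$, let $d=(\theta,\sqrt{1-\theta^2})$. Take $f_m(x)=\rho\lambda|\langle d,x\rangle|$, with $\lambda$ chosen below. Let $g$ be the indicator function of the first coordinate axis, and let $h=\frac\mu2\|\cdot\|^2$. Start from $z^{k_0}=0$ and $y_m^{k_0}=-\rho d$. The origin is a KKT point, and $D=1$.

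All users have the same iterates. Write $z^k=(\xi_k,0)$ and $\eta_k=-\langle d,y_m^k\rangle/\rho$, and put $p_k=\eta_{k-1}+\theta\xi_{k-1}$. As long as $|p_k|\le\lambda$, the user step is the projection onto $d^\perp$, and (3) becomes

$$
\xi_k=\Big(1-\frac\alpha k\Big)\xi_{k-1}-\theta p_k,\qquad \eta_k=\eta_{k-1}+\theta\xi_k,\qquad(\xi_{k_0},\eta_{k_0})=(0,1). \tag{11}
$$

For $I_k=\xi_k^2+\eta_k^2$, expansion of (11) gives

$$
\Delta I_k=-\frac{2\alpha}{k}\xi_{k-1}^2+O(\theta^2+k^{-2})\,I_{k-1}. \tag{12}
$$

Since $N\theta^2\le1$, the solution of (11) has $I_k=O(1)$ for $k\le N$. We choose $\lambda\ge\max_{k\le N}|p_k|$, so that (11) describes the algorithm up to round $N$.

The component of $x_m^N-z^N$ along $d$ is $-\theta\xi_N$, and the second term of (6) equals $\theta^2p_N^2$. Also, $(\xi_N,p_N)$ differs from $(\xi_{N-1},\eta_{N-1})$ by $O(N^{-1/2})\sqrt{I_{N-1}}$. Hence

$$
R_N^2\ge\theta^2(\xi_N^2+p_N^2)\ge\tfrac12\theta^2I_{N-1}.
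$$

Since $|\Delta\eta_k|=O(\theta)$, there is a constant $\delta\in(0,1)$ such that $\eta_k\ge\frac12$ for $k\le\min\{N,\delta/\theta\}$. Taking $\theta=\delta/N$ gives $R_N=\Omega(1/N)$. This proves the claim for $\alpha\ge2$.

For $\alpha<2$, take $\theta=N^{-1/2}$ and $k'=\lceil2/\theta\rceil$. By (12), $I_k\ge(1-O(1/k))I_{k-1}$. Applying this between $\lfloor\delta/\theta\rfloor$ and $k'$ gives $I_{k'}=\Omega(1)$. For $k'\le k\le N$, define

$$
\tilde I_k=I_k+\frac{\alpha}{\theta k}\,\xi_k\eta_k\in\Big[\tfrac12I_k,\ \tfrac32I_k\Big].
$$

From (11), $\Delta(\xi_k\eta_k)=\theta(\xi_{k-1}^2-\eta_{k-1}^2)+O(1/k)I_{k-1}$. Together with (12), this yields

$$
\tilde I_k=\Big(1-\frac\alpha k+O\Big(\theta^2+\frac1{\theta k^2}\Big)\Big)\tilde I_{k-1},\qquad k'<k\le N.
$$

The error terms have a bounded sum, and every factor exceeds $\frac12$. Therefore $I_{N-1}=\Omega((k'/N)^\alpha)=\Omega(N^{-\alpha/2})$, and $R_N=\Omega(N^{-1/2-\alpha/4})$. ∎

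### B. Monotone Operators

The iteration (3) and the residual (6) remain meaningful if each $\partial f_m$ is replaced by a maximal monotone operator. The user step then becomes a resolvent.

**Proposition 1.** *For every $N>k_0$, there is an instance with two linear monotone user operators, $g=0$, $h=\frac\mu2\|\cdot\|^2$ and $D=1$, on which $R_N\ge(e(N+1))^{-1/2}$ for every schedule $\{\tau_k\}$.*

*Proof:* Let $\rho=1$. Give both users the operator $A$ on $\mathbb R^2$ equal to $\sqrt N$ times a rotation by $\pi/2$. Start from $z^{k_0}=0$ and opposite unit vectors $y_1^{k_0}=-y_2^{k_0}$. By symmetry $z^k=0$ for all $k$, so the server's term is always zero. Then $x_1^k=-(I+A)^{-1}y_1^{k-1}$ and $y_1^k=A(I+A)^{-1}y_1^{k-1}$. Consequently,

$$
R_N\ge\|x_1^N\|\ge(N+1)^{-1/2}(1+1/N)^{-N/2}\ge(e(N+1))^{-1/2}.\qquad∎
$$

## VI. Conclusions

A server term with step size $c/k$ leaves the users' objective unchanged in the limit, but it selects the solution and improves the worst-case rate. The exact exponent is $\min\{1,(2+c\mu)/4\}$. For convex problems, anchoring the primal variable alone is therefore enough to reach the rate $1/k$, at twice the anchor weight needed for full anchoring.

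The analysis assumes that all users take one exact step per round, without dual relaxation. The main experiments of [3] use sampled users, inexact local steps, relaxation and a different decay rule, and our theorems do not cover that configuration. Whether the acceleration survives partial participation remains open.

## Appendix A: Some Useful Lemmas and Definitions

**Reduction to two functions.** Let $\mathcal E=(\mathbb R^n)^M$ with inner product $\frac1M\sum_m\langle x_m,x_m'\rangle$. The map $Uz=(z,\dots,z)$ is an isometry, with adjoint $U^*$. Put

$$
F(x)=\frac1{\rho M}\sum_mf_m(x_m),\qquad G(Uz)=\frac{g(z)}{\rho M},\qquad H(x)=c\,h(U^*x)+\frac{\alpha}{2}\|x-UU^*x\|^2,
$$

with $G=+\infty$ outside the range of $U$. The function $H$ is $\alpha$-strongly convex and $\ell$-smooth, where $\ell=cL$, and $\nabla H(Uz)=cU\nabla h(z)$. Write $z^k$ for $Uz^k$ and $y^k$ for $(y_m^k/\rho)_m$, and let $e^k=\nabla H(z^{k-1})/k$. Then (3) reads

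$$
x^k=\operatorname{prox}_F(z^{k-1}-y^{k-1}),\quad z^k=\operatorname{prox}_G(x^k+y^{k-1}-e^k),\quad y^k=y^{k-1}+x^k-z^k. \tag{13}
$$

From now on, $F$ and $G$ may be any closed proper convex functions on a Euclidean space that have a KKT point: $-y^\star\in\partial F(z^\star)$ and $y^\star\in\partial G(z^\star)$. Define

$$
w^k=(z^k,y^k),\qquad a_k=\Delta z^k,\qquad b_k=\Delta y^k,\qquad r_k=\|\Delta w^k\|.
$$

By (13),

$$
x^k=z^k+b_k,\qquad -y^k-a_k\in\partial F(x^k),\qquad y^k-e^k\in\partial G(z^k). \tag{14}
$$

In this notation, $R_k^2=\|b_k\|^2+\|a_k+e^k\|^2$ and $D^2=\|w^{k_0}-w^\star\|^2+\|\nabla H(z^\star)\|^2$.

**Normalization.** Add $\langle y^\star,\cdot\rangle$ to $F$, subtract it from $G$, translate the variables, and add constants. We may then assume that $w^\star=0$, that $F,G\ge0$, and that $F(0)=G(0)=H(0)=0$.

If $D=0$, the iterates are constant. Otherwise, replacing each of the three functions $\phi$ by $D^{-2}\phi(D\,\cdot)$ divides the iterates by $D$ and preserves $\alpha$ and $\ell$. We may thus assume $\|w^{k_0}\|\le1$ and $\|\nabla H(0)\|\le1$.

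Below, $C$ and the thresholds implied by "large $k$" depend only on $\alpha$, $\ell$, $k_0$ and any exponents named in the statement. The proximal maps are nonexpansive and fix the origin, so $\|w^k\|\le C(1+\|w^{k-1}\|)$. Iterates before such a threshold are therefore bounded by a constant. We may also decrease $\alpha$ at will, since it enters only as a lower bound on the curvature of $H$.

Write $H_k=H(z^k)$, and denote the Lagrangian along the iterates by

$$
\Lambda_k=F(x^k)+G(z^k)+\langle y^k,b_k\rangle .
$$

**Lemma 1 (Two-point inequality).** *For all $i,j,k>k_0$,*

$$
\Lambda_i-\Lambda_j\ge\langle y^i-y^j,b_i\rangle-\langle a_j+e^j,z^i-z^j\rangle-\langle a_j,b_i-b_j\rangle, \tag{15}
$$

$$
\tfrac12\Delta\|y^k\|^2\le\langle y^k,b_k\rangle\le\Lambda_k\le-\langle a_k+e^k,z^k\rangle-\langle a_k,b_k\rangle, \tag{16}
$$

$$
\|w^i-w^j\|^2-\|w^{i-1}-w^{j-1}\|^2\le-2\langle e^i-e^j,z^i-z^j\rangle, \tag{17}
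$$

$$
\Delta\|w^k\|^2+\|a_k+b_k\|^2\le-2\langle e^k,z^k\rangle. \tag{18}
$$

*Proof:* The subgradient inequalities from (14) give

$$
F(x^i)+G(z^i)-F(x^j)-G(z^j)\ge-\langle a_j+e^j,z^i-z^j\rangle-\langle y^j+a_j,b_i-b_j\rangle .
$$

Adding $\langle y^i,b_i\rangle-\langle y^j,b_j\rangle$ proves (15). The same calculation with the origin in place of iterate $i$ proves the upper bound in (16). The lower bounds follow from $F,G\ge0$ and the identity $2\langle s_k,\Delta s_k\rangle=\Delta\|s_k\|^2+\|\Delta s_k\|^2$.

Next, add (15) to its version with $i$ and $j$ exchanged, and use this identity. The result is (17) with the extra term $\|a_i-a_j+b_i-b_j\|^2$ on the left. Comparing the two sides of $\Lambda_k$ in (16) gives (18). ∎

For $k\ge k_0+2$, define $\varphi_k\ge0$, $q_k$, $n_k$ and $\Psi_k$ by

$$
\begin{aligned}
\varphi_k^2&=\|w^k-w^{k-1}\|^2+\|w^k-w^{k-2}\|^2,& q_k&=\|\Delta w^k-\Delta w^{k-1}\|,\\
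n_k&=\langle\Delta e^k,a_k\rangle,& \Psi_k&=\varphi_k^2-4n_k .
\end{aligned}
$$

The triangle inequality gives

$$
\max\{r_k,r_{k-1},q_k\}\le3\varphi_k,\qquad\varphi_k\le\sqrt5\,r_k+q_k. \tag{19}
$$

With $\pi_k=\langle\nabla H(z^{k-2}),a_k\rangle$, we also have

$$
k\,n_k=\langle\nabla H(z^{k-1})-\nabla H(z^{k-2}),a_k\rangle-\frac{\pi_k}{k-1}. \tag{20}
$$

**Lemma 2 (Energy inequality).** *We have $\langle a_k,b_k\rangle\ge n_k$, and for $k\ge k_0+3$,*

$$
\Delta\Psi_k+q_k^2+10\,n_k\le0. \tag{21}
$$

*Proof:* The first claim is monotonicity of $\partial G$ in (14). Monotonicity of $\partial F$ at indices $k$ and $j$ gives

$$
\|w^k-w^j\|^2-\|w^{k-1}-w^{j-1}\|^2+\|a_k-a_j+b_k-b_j\|^2+2\langle z^k-z^j,y^k-y^j\rangle\le0 .
$$

Add the cases $j=k-1$ and $j=k-2$, dropping the third term in the latter. Since

$$
\langle a_k+a_{k-1},b_k+b_{k-1}\rangle=2\langle a_k,b_k\rangle+2\langle a_{k-1},b_{k-1}\rangle-\langle\Delta a_k,\Delta b_k\rangle,
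$$

we obtain $\Delta(\varphi_k^2)+q_k^2+6\langle a_k,b_k\rangle+4\langle a_{k-1},b_{k-1}\rangle\le0$. The last two terms sum to at least $6n_k+4n_{k-1}=10n_k-4\Delta n_k$. ∎

**Lemma 3.** *For all $k\ge k_0$, $\|w^k\|^2\le C\log(k+2)$.*

*Proof:* Strong convexity and smoothness give

$$
k\langle e^k,z^k\rangle\ge\alpha\|z^k\|^2-(1+\ell r_k)\|z^k\|\ge\tfrac\alpha2\|z^k\|^2-C(1+r_k^2).
$$

By (20), $|n_k|\le C(r_k^2+r_{k-1}^2)/k+C(1+\|z^k\|^2)/k^3$. Insert these bounds and $\|a_k+b_k\|^2\ge r_k^2+2n_k$ in (18). For large $k$, this yields $\Delta(\|w^k\|^2+\frac12r_k^2)\le C/k$, and we sum over $k$. ∎

## Appendix B: Convergence Analysis of TOP-ADMM

We first prove the rate for $\alpha<2$ in terms of the size of the iterates. We then show that the iterates are bounded, and finally treat $\alpha\ge2$.

Fix $N$. In Lemmas 4 and 5, assume that $\|w^k\|\le1$ for all $k\le N$. By (19) and (20), bounded iterates satisfy

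$$
|n_k|\le C(\varphi_k^2+k^{-2})/k. \tag{22}
$$

**Definition 1.** For $\beta\in[0,2)$, property $P(\beta)$ states that

$$
\|w^i-w^j\|\le C\,(T/i)^{\beta/2}\quad\text{whenever } k_0\le j<i\le N\text{ and }T\ge\max\{i-j,\sqrt i\}.
$$

Property $P(0)$ holds by assumption.

**Lemma 4.** *If $P(\beta)$ holds, then $\varphi_k^2\le Ck^{-1-\beta/2}$ for $k_0+2\le k\le N$.*

*Proof:* Let $\Theta_k=\Psi_k+k^{-2}$. By (21) and (22), for large $k$,

$$
\tfrac12(\varphi_k^2+k^{-2})\le\Theta_k\le2(\varphi_k^2+k^{-2}),\qquad\Delta\Theta_k+q_k^2\le C\Theta_k/k .
$$

Put $k'=\lceil k/2\rceil$. It follows that $\Theta_j\le C\Theta_l$ for $k'\le l\le j\le k$, and that $\sum_{k'<l\le k}q_l^2\le C\Theta_{k'}$.

Fix $\epsilon\in(0,1)$, and let $t=\lceil\epsilon\sqrt k\rceil$. For $k$ large in terms of $\epsilon$, we have $t\le2\epsilon\sqrt k$, and $(k',k]$ contains at least $k/(4t)$ disjoint blocks of $t$ consecutive integers. On one such block $(j-t,j]$, the sum of $q_l^2$ is at most $Ct\Theta_{k'}/k$. By Cauchy-Schwarz, $\bar q=\sum_{j-t<l\le j}q_l$ satisfies $\bar q^{\,2}\le C\epsilon^2\Theta_{k'}$.

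Every increment $\Delta w^l$ in this block lies within $\bar q$ of $\Delta w^j$. Hence $r_j\le\|w^j-w^{j-t}\|/t+\bar q$. Using (19) and $P(\beta)$ with $T=2\sqrt k$, we get

$$
\Theta_k\le C\Theta_j\le C_1\epsilon^2\Theta_{k'}+C\epsilon^{-2}k^{-1-\beta/2},
$$

where $C_1$ does not depend on $\epsilon$. Choose $\epsilon$ with $C_1\epsilon^2\le\frac18$. Since $(k/k')^{1+\beta/2}\le4$,

$$
k^{1+\beta/2}\Theta_k\le\tfrac12(k')^{1+\beta/2}\Theta_{k'}+C .
$$

Induction on $k$ proves the claim. ∎

**Lemma 5 (Equipartition).** *If $0\le\beta'\le\alpha$ and $\beta'<1+\beta/2$, then $P(\beta)$ implies $P(\beta')$.*

*Proof:* Fix $i\le N$, a lag $1\le t\le i-k_0$, and $T\ge\max\{t,\sqrt i\}$. Let $k_*=\lceil4(k_0+1)T\rceil$. If $i\le k_*$, the required bound follows from boundedness. Otherwise, consider $k_*\le k\le i$, so that $k\le T^2$. Put

$$
\delta_k=(T/k)^{\beta/2},\qquad\varepsilon_k=\delta_kT/k .
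$$

All indices $l,l'\in[k-t-1,k]$ are at least $k/2$. By $P(\beta)$ and Lemma 4, they satisfy

$$
\|w^l-w^{l'}\|\le C\delta_k,\qquad r_l^2\le C\delta_k/k,\qquad r_l\le CT/k. \tag{23}
$$

Write $X_s(k)=\|z^k-z^{k-s}\|^2$, $Y_s(k)=\|y^k-y^{k-s}\|^2$ and $W_k=X_t(k)+Y_t(k)$.

*Step 1: the server damps the primal displacement.* By (23),

$$
k(e^k-e^{k-t})=\nabla H(z^k)-\nabla H(z^{k-t})+O(T/k).
$$

Thus (17) and strong convexity give

$$
k\,\Delta W_k\le-2\alpha X_t(k)+C\varepsilon_k. \tag{24}
$$

*Step 2: the primal displacement controls the dual one.* For $1\le s\le t$,

$$
\begin{aligned}
2\langle y^k-y^{k-s},b_k\rangle&\ge Y_s(k)-Y_{s-1}(k-1),\\
2\langle a_{k-s},z^k-z^{k-s}\rangle&\le X_{s+1}(k)-X_s(k).
\end{aligned}
$$

Apply (15) to the pair $(k,k-s)$, and bound its remaining terms by (23). This gives

$$
Y_s(k)-Y_{s-1}(k-1)\le X_{s+1}(k)-X_s(k)+2(\Lambda_k-\Lambda_{k-s})+C\delta_k/k .
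$$

Sum over $s$, and note that $X_{t+1}(k)\le X_t(k)+C\varepsilon_k$ by (23). We obtain

$$
Y_t(k)\le X_t(k)+\Delta S_k+C\varepsilon_k,\qquad S_k:=2\sum_{s=1}^t\ \sum_{l=k-s+1}^k\Lambda_l-\sum_{s=1}^{t-1}Y_s(k). \tag{25}
$$

By (16) and (23), the terms of the inner sums satisfy

$$
\tfrac12\Delta\|y^l\|^2\le\Lambda_l\le-\tfrac12\Delta\|z^l\|^2+C/k .
$$

Both bounds telescope. Each inner sum is therefore at most $C(\delta_k+T/k)\le C\delta_k$ in absolute value. Since also $Y_s(k)\le C\delta_k$, we have $|S_k|\le CT\delta_k=Ck\varepsilon_k$.

*Step 3: summation.* Combining (24) and (25) gives $k\Delta W_k\le-\alpha W_k+\alpha\Delta S_k+C\varepsilon_k$. Set $\tilde W_k=W_k-\alpha S_k/(k+\alpha)$. Then $|\tilde W_k-W_k|\le C\varepsilon_k$, and for $k>k_*$,

$$
(k+\alpha)\tilde W_k\le k\tilde W_{k-1}+\frac{\alpha(1-\alpha)}{k-1+\alpha}S_{k-1}+C\varepsilon_k\le k\tilde W_{k-1}+C\varepsilon_k .
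$$

We have $|\tilde W_{k_*}|\le C$ and $\prod_{l=k+1}^i\frac{l}{l+\alpha}\le C(k/i)^{\beta'}$, because $\beta'\le\alpha$. Iteration yields

$$
W_i\le C\varepsilon_i+C\Big(\frac Ti\Big)^{\beta'}\Big[1+\sum_{k>k_*}\frac1k\Big(\frac Tk\Big)^{1+\beta/2-\beta'}\Big]\le C\Big(\frac Ti\Big)^{\beta'}.
$$

This is $P(\beta')$. ∎

**Proposition 2.** *Let $0<\alpha<2$ and $B_N=\max\{1,\max_{k\le N}\|w^k\|\}$. Then $\varphi_N\le CB_NN^{-1/2-\alpha/4}$.*

*Proof:* Rescale so that $B_N=1$. For $0\le\beta\le\alpha$, Lemma 5 permits $\beta'=\min\{\alpha,\beta+(2-\alpha)/4\}$. Starting from $P(0)$, we reach $P(\alpha)$ in a number of steps that depends only on $\alpha$. Now apply Lemma 4. ∎

For any $\alpha>0$, apply Proposition 2 with $\min\{\alpha,1\}$ and use Lemma 3. This shows that

$$
\sum_k\varphi_k^2\le C,\qquad\sum_kr_k^2\le C. \tag{26}
$$

**Lemma 6 (Boundedness).** *For every $\alpha>0$, $\sup_k\|w^k\|\le C$.*

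*Proof:* Decrease $\alpha$ so that $\alpha\le\frac12$. Strong convexity and the descent lemma give, for every $z$,

$$
\langle\nabla H(z^{j-1}),z-z^j\rangle\le H(z)-H_j-\tfrac\alpha2\|z-z^{j-1}\|^2+\tfrac\ell2\|a_j\|^2.
$$

Consequently,

$$
\langle a_j+e^j,z-z^j\rangle\le\frac{H(z)-H_j}{j}+\frac12\Big(1-\frac\alpha j\Big)\|z-z^{j-1}\|^2-\frac12\|z-z^j\|^2+Cr_j^2. \tag{27}
$$

Define weights by $\omega_{k_0}=1$ and $(1-\alpha/j)\omega_j=\omega_{j-1}$. They increase and have order $j^\alpha$. Telescoping gives

$$
\sum_{k_0<j<i}\omega_j=\frac{i\,\omega_{i-1}-k_0-1}{1+\alpha},\qquad\sum_{k_0<j<i}\frac{\omega_j}{j}=\frac{\omega_{i-1}-1}{\alpha}. \tag{28}
$$

Let $Q_i=\omega_i^{-1}\sum_{k_0<j\le i}\omega_j(\Lambda_j+H_j/j)$. Then $Q_{k_0}=0$ and

$$
\Delta Q_i=\Lambda_i+H_i/i-\alpha Q_{i-1}/i .
$$

We bound $Q_N$ from both sides.

First combine the upper bound in (16) with (27) at $z=0$. Multiply by $\omega_j$ and sum. The squared norms telescope, and (26) gives

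$$
Q_N\le-\tfrac12\|z^N\|^2+C. \tag{29}
$$

For the lower bound, put

$$
d_{ij}=\|y^i-y^j\|^2-\|y^{i-1}-y^j\|^2,\qquad\nu_i=\frac{\alpha}{i\,\omega_{i-1}}=\frac1{\omega_{i-1}}-\frac1{\omega_i}.
$$

Inequality (15), together with (27) at $z=z^i$, gives

$$
\Lambda_j+\frac{H_j}{j}\le\Lambda_i+\frac{H_i}{j}-\frac{d_{ij}}2+\frac12\Big(1-\frac\alpha j\Big)\|z^i-z^{j-1}\|^2-\frac12\|z^i-z^j\|^2+C(r_i^2+r_j^2).
$$

Multiply by $\nu_i\omega_j$, sum over $k_0<j<i$, and use (28). By Lemma 3 and (16), the quantities $|\Lambda_i|$, $|H_i|$ and $\|z^i-z^{k_0}\|^2$ are at most $C\log(i+2)$. Substitution in the formula for $\Delta Q_i$ therefore gives

$$
\Delta Q_i\ge\frac{\Lambda_i}{1+\alpha}+\frac{\nu_i}{2}\sum_{k_0<j<i}\omega_jd_{ij}-C\nu_i\sum_{k_0<j<i}\omega_j(r_i^2+r_j^2)-C\nu_i\log(i+2).
$$

Sum this over $k_0<i\le N$. The last three terms are handled as follows.

- For fixed $j$, the partial sums of $d_{ij}$ over $i>j$ are nonnegative, and $\nu_i$ decreases. Summation by parts shows that these terms contribute a nonnegative amount.
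- We have $\nu_i\sum_{j<i}\omega_j\le1$ and $\omega_j\sum_{i>j}\nu_i\le1$. By (26), the terms containing $r_i^2+r_j^2$ have a bounded sum.
- The series $\sum_i\nu_i\log(i+2)$ converges, since $\nu_i\le Ci^{-1-\alpha}$.

Using the lower bound in (16), we conclude that

$$
Q_N\ge\frac1{1+\alpha}\sum_{k_0<i\le N}\Lambda_i-C\ge\frac{\|y^N\|^2}{2(1+\alpha)}-C .
$$

Comparison with (29) proves the lemma. ∎

**Proposition 3.** *If $\alpha\ge2$, then $\varphi_k\le C/k$.*

*Proof:* Take $\alpha=2$. By Lemma 6, (22) holds for all $k$. From (20), strong convexity and $\|\Delta a_k\|\le q_k$, we have

$$
2\|a_k\|^2\le kn_k+\frac{\pi_k}{k-1}+C\varphi_kq_k .
$$

Inequality (15) for the pair $(k,k-1)$ gives

$$
\|b_k\|^2\le\|a_k\|^2+\Delta\Lambda_k+\frac{\pi_k}{k-1}+C\varphi_kq_k .
$$

By (19), $\varphi_k^2\le5r_k^2+C\varphi_kq_k$. Hence

$$
\varphi_k^2\le5kn_k+5\Delta\Lambda_k+\frac{10\pi_k}{k-1}+C\varphi_kq_k. \tag{30}
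$$

Since $\Delta[k(k+1)\Psi_k]=k(k-1)\Delta\Psi_k+2k\Psi_k$, inequalities (21) and (22) give

$$
\Delta[k(k+1)\Psi_k]\le2(k-1)\big(\varphi_k^2-5kn_k\big)-k(k-1)q_k^2+C(\varphi_k^2+k^{-2}).
$$

Insert (30), and use Young's inequality to absorb $Ck\varphi_kq_k$ into the last two terms. This leaves

$$
\Delta[k(k+1)\Psi_k]\le10(k-1)\Delta\Lambda_k+20\pi_k+C(\varphi_k^2+k^{-2}).
$$

Convexity and smoothness give $\pi_k\le\Delta H_k+C\varphi_k^2$. By (16),

$$
(k-1)\Delta\Lambda_k=\Delta(k\Lambda_k)-\Lambda_k\le\Delta\big(k\Lambda_k-\tfrac12\|y^k\|^2\big).
$$

The Lyapunov function

$$
V_k=k(k+1)\Psi_k-10k\Lambda_k+5\|y^k\|^2-20H_k
$$

therefore satisfies $\Delta V_k\le C(\varphi_k^2+k^{-2})$. By (26), $V_k\le C$.

Finally, (16) and Lemma 6 give $|\Lambda_k|\le C(\varphi_k+1/k)$, while $\Psi_k\ge\frac12\varphi_k^2-k^{-2}$ for large $k$. Thus $(k\varphi_k)^2\le C(1+k\varphi_k)$, and $k\varphi_k$ is bounded. ∎

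*Proof of Theorem 1(a):* Lemma 6 and Propositions 2 and 3 give $r_k\le Ck^{-\kappa}$ and $\|e^k\|\le C/k$. Since $R_k\le r_k+\|e^k\|$, undoing the normalization proves (9). ∎

## Appendix C: Proof of Theorem 2

Boundedness is Lemma 6. By (16),

$$
F(x^k)+G(z^k)=\Lambda_k-\langle y^k,b_k\rangle=O(k^{-\kappa}).
$$

Undoing the linear terms added to $F$ and $G$ changes this quantity by $O(\|b_k\|)$. This proves the bound on the objective error.

The KKT points are the saddle points of the Lagrangian. They form a closed convex product set $Z^\star\times Y^\star$, where $Z^\star$ is the set of primal solutions. Since $a_k$, $b_k$ and $e^k$ tend to zero, (14) shows that every cluster point of $w^k$ lies in this set. By boundedness and the optimality of $z^\dagger$ on $Z^\star$,

$$
\operatorname{dist}(y^k,Y^\star)\to0,\qquad\liminf_k\,\langle\nabla H(z^\dagger),z^k-z^\dagger\rangle\ge0 .
$$

Let $s_k=\|z^k-z^\dagger\|^2$. Strong convexity and $a_k\to0$ then give

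$$
-2k\langle e^k,z^k-z^\dagger\rangle\le-2\alpha s_k+\chi_k
$$

for some nonnegative sequence $\chi_k\to0$.

Inequality (18) holds with any KKT point as the origin. Use $(z^\dagger,\hat y)$, where $\hat y$ is the projection of $y^j$ onto $Y^\star$, and sum over $j<k\le N$. We obtain

$$
s_N\le s_j+\operatorname{dist}(y^j,Y^\star)^2+\sum_{k=j+1}^N\frac{\chi_k-2\alpha s_k}{k}. \tag{31}
$$

Given $\epsilon>0$, choose $j_0$ so that $\chi_k\le\alpha\epsilon$ and $\operatorname{dist}(y^k,Y^\star)^2\le\epsilon$ for $k\ge j_0$. Since the harmonic series diverges, (31) forces $s_j\le\epsilon$ for some $j\ge j_0$. For any later $N$, let $j$ be the last index in $[j_0,N]$ with $s_j\le\epsilon$. The sum in (31) is then nonpositive, so $s_N\le2\epsilon$. Hence $z^k\to z^\dagger$, and $x^k=z^k+b_k$ has the same limit. ∎

## Appendix D: Proof of Corollary 1

We use the lifting of O'Connor and Vandenberghe [24]. Replace $g$, $A$, $\psi$ and $p$ by $\gamma g$, $\sqrt{\gamma\sigma}A$, $\gamma\psi(\cdot/\sqrt{\gamma\sigma})$ and $\sqrt{\gamma/\sigma}\,p$. We may then assume that $\gamma=\sigma=1$ and $\|A\|\le1$.

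The map $Uz=(Az,(I-A^{\mathsf T}A)^{1/2}z)$ is an isometry. Put $F(x_1,x_2)=\psi(x_1)$ and $G(Uz)=g(z)$, with $G=+\infty$ outside the range of $U$, and define $H$ as in Appendix A. A primal-dual solution $(z^\star,p^\star)$ gives the KKT point $(Uz^\star,(-p^\star,0))$.

Start (13) from $Uz^{k_0}$ and $y^{k_0}=(-p^{k_0},0)$. Moreau's identity and induction show that its iterates are $Uz^k$ and $y^k=-(p^k,0)-U\Delta z^k$, where $(z^k,p^k)$ is generated by (10). By (14), $x_1^k\in\partial\psi^*(p^k)$, and $x_1^k-Az^k$ is the first block of $b_k$. Moreover,

$$
-U^*(a_k+e^k)\in\partial g(z^k)+A^{\mathsf T}p^k .
$$

Both claims now follow from Appendices B and C. ∎
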